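# SECANT METHODS HAVE NEWTON'S ERROR CONSTANT ON INVARIANT DISCS ABOUT A SIMPLE ZERO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a region that is invariant under the Newton map of a given analytic function is invariant under its Secant map too. On a Newton-invariant complex disc centred at a simple zero, we prove that the two maps have exactly the same error constant. The same holds for König's method of any order and the corresponding rational interpolation method with memory. Invariance and convergence also pass from the first method to the second on any disc or half-plane containing a simple zero. Conversely, discs in dimension one are the only bounded domains in complex Banach spaces on which Newton invariance, with a nonsingular zero in the domain, always implies Secant invariance. On a Newton-invariant ball centred at a zero in a complex Banach space, the Secant method still converges once the radius is divided by 11.

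*AMS subject classification:* 65H05, 65H10, 30C45.
*Key Words:* Secant method, Newton method, König's method, alpha theory, divided differences.

## 1. Introduction

Let $f$ be an analytic map between complex Banach spaces $E$ and $F$. Two standard iterations for the equation $f(x)=0$ are given by the Newton map and the Secant map,

$$N_f(x)=x-Df(x)^{-1}f(x),\qquad S_f(y,x)=x-([y,x]f)^{-1}f(x),$$

where

$$[y,x]f=\int_0^1Df(x+t(y-x))\,dt .$$

Alpha theory [2] certifies Newton's method by producing a ball that $N_f$ maps into itself. Yakoubsohn [16, 17] developed a parallel theory for $S_f$, with its own constants. Kim [12] observed that these constants are small, and argued that they ought to be close to Newton's, because $[y,x]f$ is close to $Df(x)$ when $y$ is close to $x$.

Two points of an invariant ball need not be close, however. This suggests a question about individual functions instead of universal constants.

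*Suppose that $N_f$ maps a domain containing a nonsingular zero into itself. Must $S_f$ map every pair of its points into the domain, and with the same error constant?*

For real intervals, Kahan [10, 11] proved a theorem of this kind. Under continuity and sign-change hypotheses, if Newton's method converges within an interval from every point, then the Secant method converges from every pair. His argument uses the order of the real line. The complex Secant map has been studied as a dynamical system [1, 5]. In particular, near a simple zero $\xi$ it factors as $S_f(y,x)-\xi=\mathcal G(x,y)(x-\xi)(y-\xi)$ [5, Lemma 2.2].

We answer the question in the complex setting. Our main result is that, for $E=F=\mathbb C$, a simple zero $\xi$ and $CR\le1$,

$$|N_f(z)-\xi|\le C|z-\xi|^2\ \text{ on }B(\xi,R)\iff |S_f(y,x)-\xi|\le C|x-\xi||y-\xi|\ \text{ on }B(\xi,R)^2. \tag{1}$$

We prove this for every $n\ge1$, with $N_f$ replaced by König's map of order $n+1$ [3] and $S_f$ by the $(n+1)$-point map of Opitz and Larkin [13, 14]. We then show that invariance fails to transfer on every bounded domain other than a disc.

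The closest result that we know comes from geometric function theory. Let $f$ be holomorphic on the unit disc $\mathbb D$, with a simple zero at $0$. Then $N_f(\mathbb D)\subset\mathbb D$ exactly when $f$ is starlike of order $1/2$. For such $f$, Ruscheweyh and Sheil-Small [15] proved that $\operatorname{Re}\big(x\,[y,x]f/f(x)\big)>1/2$, which says that $|S_f(y,x)/x|<1$. So the endpoint case $CR=1$ of (1) is their theorem in another language. Our contributions are the exact constant for all $CR\le1$, the case of equality, the theorem for all $n$, and the converse results. The proofs do not use [15].

Section 2 defines the maps and proves two lemmas. Section 3 contains the theorems on discs. Section 4 treats other domains and Banach spaces, and Section 5 concludes.

## 2. Basic Analysis

Fix $n\ge1$. For $x=(x_0,\dots,x_n)$, let $u[x]=u[x_0,\dots,x_n]$ be the classical divided difference of a holomorphic function $u$. It is symmetric and holomorphic in the nodes, which may coincide. Balls $B(\xi,R)$ are open.

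**Definition 2.1.** Let $f$ be meromorphic on a domain $\Omega\subset\mathbb C$, with a simple zero $\xi$, and let $g=1/f$. Put

$$S(x)=\frac{(zg)[x]}{g[x]},\qquad N(z)=z+n\,\frac{g^{(n-1)}(z)}{g^{(n)}(z)} .$$

The *$(n+1)$-point Secant method* is the iteration $x_{i+n+1}=S(x_i,\dots,x_{i+n})$.

For generic nodes, $S(x)$ is the zero of the rational interpolant of $f$ with linear numerator and denominator of degree at most $n-1$. For $n=1$ we recover $S_f$ and $N_f$. For $n=2$, $N$ is Halley's map. Every zero of $f$ is a fixed point of $N$.

Since $((z-x_0)g)[x]=g[x_1,\dots,x_n]$, we have

$$g[x_1,\dots,x_n]=(S(x)-x_0)\,g[x]. \tag{2}$$

In particular $S(z,\dots,z)=N(z)$. Fix $x_2,\dots,x_n$ and put $G(z)=g[z,x_2,\dots,x_n]$, with $G=g$ if $n=1$. Using (2) once more with $x_0$ and $x_1$ exchanged, we get

$$(x_0-S(x))\,G(x_0)=(x_1-S(x))\,G(x_1). \tag{3}$$

Suppose now that $\xi$ is the only zero of $f$, as is true after shrinking $\Omega$. Then $H=(z-\xi)g$ is holomorphic and $g=H(\xi)/(z-\xi)+H[\xi,z]$. With $\Pi(x)=\prod_{i=0}^n(x_i-\xi)$, it follows that

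$$S(x)-\xi=\frac{\Pi(x)H[x]}{Q(x)},\qquad Q(x)=\Pi(x)g[x]=(-1)^nH(\xi)+\Pi(x)H[\xi,x]. \tag{4}$$

The function $Q$ is holomorphic on $\Omega^{n+1}$. We say that $S$ is *defined* at $x$ if $Q(x)\ne0$. For $n=1$ and holomorphic $f$, this means $[x_1,x_0]f\ne0$. By (4), $N(z)-\xi=O(|z-\xi|^{n+1})$.

In the rest of this section $\xi=0$ is the only zero, and the closed polydisc $P_\rho=\{x:\max_i|x_i|\le\rho\}$ lies in $\Omega^{n+1}$. Its *torus* is the set where all $|x_i|=\rho$. If $S$ is defined on $P_\rho$, the maximum principle for $S/\Pi$ gives

$$|S(x)|\le\rho^{-n-1}|\Pi(x)|\,\max_{P_\rho}|S|\qquad(x\in P_\rho). \tag{5}$$

**Lemma 2.2.** (Jack [9]) *Let $\phi\not\equiv0$ be holomorphic near $|z|\le\rho$, with $\phi(0)=0$, and let $|\phi|$ attain its maximum on this disc at $z_0$. Then $\kappa=z_0\phi'(z_0)/\phi(z_0)$ is real and $\kappa\ge1$. If $\kappa=1$, then $\phi$ is linear.*

The last clause is Hopf's boundary lemma applied to $\phi(z)/z$.

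The next lemma merges the nodes of an extremal configuration one at a time, in the spirit of Walsh's coincidence theorem.

**Lemma 2.3.** *Suppose that $S$ is defined on $P_\rho$ and that $m=\max_{P_\rho}|S|<\rho$. Then $m=\max_{|z|\le\rho}|N(z)|$. If $|S|=m$ at a point of $P_\rho$ whose coordinates are not all equal, then $z/f$ is a polynomial of degree at most $n$.*

*Proof.* If $m=0$, then $H^{(n)}\equiv0$ by (4), and both assertions hold. Let $m>0$ and $|S(x)|=m$. By (5), $x$ lies on the torus. Suppose that $x_1\ne x_0$, and put

$$s=S(x),\qquad \nu=S(x_0,x_0,x_2,\dots,x_n),\qquad \phi(z)=S(z,x_1,\dots,x_n).$$

By (2), $G(x_0)=(s-x_1)g[x]\ne0$ and $G(x_0)=(\nu-x_0)G'(x_0)$. By (3),

$$(z-\phi(z))\,G(z)=(x_1-\phi(z))\,G(x_1). \tag{6}$$

The logarithmic derivative of (6) at $x_0$ is

$$\frac{1-\phi'(x_0)}{x_0-s}-\frac1{x_0-\nu}=-\frac{\phi'(x_0)}{x_1-s}.$$

Lemma 2.2 gives $x_0\phi'(x_0)=\kappa s$ with $\kappa\ge1$. Multiply the last equation by $x_0$ and write $T(w)=1/(1-w)$. It becomes

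$$T\Big(\frac s{x_1}\Big)=\frac1\kappa\,T\Big(\frac\nu{x_0}\Big)+\Big(1-\frac1\kappa\Big)T\Big(\frac s{x_0}\Big). \tag{7}$$

Since $m<\rho$, the map $T$ sends $|w|\le m/\rho$ onto a closed disc, and this disc contains the three values of $T$ in (7). The value $T(s/x_1)$ is on its boundary, so it is an extreme point. It also differs from $T(s/x_0)$. Hence $\kappa=1$ and $\nu=sx_0/x_1$.

Thus $|\nu|=m$, and replacing $x_1$ by $x_0$ gives another maximum point. By symmetry we can replace every node by $x_0$ in turn, so $|N(x_0)|=m$.

Finally, $\kappa=1$ gives $\phi(z)=cz$ with $|c|<1$. By (6), $zG(z)$ is then affine. Newton's interpolation formula reads $g(z)=q(z)+G(z)\prod_{i\ge2}(z-x_i)$ with $\deg q\le n-2$. Therefore $zg$ is a polynomial of degree at most $n$. ∎

We must also exclude a simultaneous zero of the numerator and denominator in (4).

**Lemma 2.4.** *If $S$ is defined in the interior of $P_\rho$ and $|S|\le m<\rho$ there, then $S$ is defined on $P_\rho$.*

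*Proof.* Let $x$ lie on the torus, and put $\chi(t)=g[tx_1,\dots,tx_n]$. For $m/\rho<t<1$, identity (2) gives

$$0<|\chi(t)|\le2\rho\,|g[tx]|$$

and

$$\chi'(t)=\sum_{i=1}^nx_i\,g[tx_i,tx_1,\dots,tx_n]=\chi(t)\sum_{i=1}^n\frac{x_i}{S(tx_i,tx_1,\dots,tx_n)-tx_i}.$$

The last sum stays bounded as $t\to1$. Hence $\chi(1)\ne0$, and so $g[x]\ne0$.

Thus $Q$ has no zero on the torus, and $1/Q$ is uniformly bounded on the tori of $P_{t\rho}$ for $t$ near $1$. By the maximum principle, $1/Q$ is bounded in the interior of $P_\rho$. So $Q\ne0$ on $P_\rho$. ∎

## 3. Convergence of Secant Maps on Discs

We begin with discs centred at the zero.

**Theorem 3.1.** *(Equal maxima) Let $f$ be meromorphic on $B=B(\xi,R)\subset\mathbb C$, with a simple zero at $\xi$, and suppose that $N(B)\subset B$. Then $\xi$ is the only zero of $f$, the map $S$ is defined on $B^{n+1}$, and*

$$\max_{|x_0-\xi|,\dots,|x_n-\xi|\le\rho}|S(x)-\xi|=\max_{|z-\xi|\le\rho}|N(z)-\xi|\qquad(0<\rho<R). \tag{8}$$

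*Unless $(z-\xi)/f$ is a polynomial of degree at most $n$, the left maximum is attained only when $x_0=\dots=x_n$. Moreover, if $|N(z)-\xi|\le C|z-\xi|^{n+1}$ on $B$, then*

$$|S(x)-\xi|\le C\prod_{i=0}^n|x_i-\xi|\quad\text{on }B^{n+1}. \tag{9}$$

*Proof.* Let $\xi=0$. Schwarz's lemma gives $|N(z)|\le|z|^{n+1}/R^n$. So $N$ has no other fixed point, and $f$ has no other zero.

Let $I$ be the set of $\rho\in(0,R)$ such that $S$ is defined on $P_\rho$ and $\max_{P_\rho}|S|<\rho$. This set is open, and it contains all small $\rho$ by (4). By (5) it is an interval $(0,\rho^*)$. Lemma 2.3 proves (8) for $\rho\in I$.

Suppose that $\rho^*<R$. In the interior of $P_{\rho^*}$ we then have $|S|\le(\rho^*)^{n+1}/R^n<\rho^*$. Lemma 2.4 gives $\rho^*\in I$, a contradiction. Hence $\rho^*=R$.

The case of equality follows from Lemma 2.3, and (9) follows from (5) and (8). ∎

Taking $n=1$ proves (1), since the reverse implication is the case $y=x$.

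In practice the centre of a certified disc is a computed point and not the zero. We treat this case by projective invariance, which is also a tool in [11].

Let $D$ be an open disc or half-plane containing $\xi$. Let $\mu:\mathbb D\to D$ be a Möbius bijection with $\mu(0)=\xi$, and put $\delta(z)=|\mu^{-1}(z)|$. Let $d_D$ be the hyperbolic distance in $D$. Define

$$\lambda_0=\dots=\lambda_n=1,\qquad \lambda_{i+n+1}=\lambda_i+\dots+\lambda_{i+n}.$$

**Theorem 3.2.** *(Invariance and contraction) Let $f$ be meromorphic on $D$, with a simple zero $\xi\in D$, and suppose that $N(D)\subset D$. Put $\theta=\sup_D\delta(N(z))\le1$. Then:*

*1. $\xi$ is the only zero of $f$, and $S$ is defined on $D^{n+1}$ and maps it into $D$, with*
$$\delta(S(x))\le\theta\prod_{i=0}^n\delta(x_i).$$
*No smaller constant than $\theta$ is possible.*

*2. For $x,y\in D^{n+1}$, we have $d_D(S(x),S(y))\le\theta\max_id_D(x_i,y_i)$.*

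*3. The $(n+1)$-point Secant method converges to $\xi$ from all $x_0,\dots,x_n\in D$. With $\delta_0=\max_{i\le n}\delta(x_i)$,*
$$\delta(x_i)\le(\theta^{1/n}\delta_0)^{\lambda_i-1}\delta_0 .$$

*Proof.* Schwarz's lemma gives $|\mu^{-1}N\mu(w)|\le\theta|w|^{n+1}$, so $\xi$ is the only zero. Write $\mu(w)=(aw+b)/(cw+d)$, where $cw+d\ne0$ on $\mathbb D$. Put

$$\tilde g(w)=(cw+d)^{n-2}g(\mu(w)),$$

and let $\tilde S,\tilde N$ be the maps of $1/\tilde g$.

A divided difference $u[x]$ vanishes exactly when $u$ agrees at the nodes, with multiplicities, with a polynomial of degree less than $n$. The transformation $u\mapsto\hat u=(cw+d)^{n-1}u\circ\mu$ permutes these polynomials and preserves orders of vanishing. Hence, for $x_i=\mu(w_i)$,

$$u[x_0,\dots,x_n]=0\iff\hat u[w_0,\dots,w_n]=0 .$$

Suppose that all $w_i\ne0$ and that $\tilde S$ is defined at $(w_0,\dots,w_n)$, with value $\sigma\in\mathbb D$. For $u=g$ we have $\hat u=(cw+d)\tilde g$, whose divided difference is $(c\sigma+d)\tilde g[w_0,\dots,w_n]\ne0$. So $S$ is defined at $x$. For $u=(z-\mu(\sigma))g$, the function $\hat u$ is a constant multiple of $(w-\sigma)\tilde g$, whose divided difference is zero. So $S(x)=\mu(\sigma)$. If some $w_i=0$, the same conclusions follow from (4).

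In particular $\tilde N=\mu^{-1}N\mu$ near $0$, and therefore on $\mathbb D$. Theorem 3.1 applied to $1/\tilde g$ now gives assertion 1. The constant is optimal because $S=N$ on the diagonal.

Assertion 2 is trivial if $\theta=0$. Otherwise, apply the Schwarz–Pick lemma to $\tilde S/\theta:\mathbb D^{n+1}\to\mathbb D$, and note that $w\mapsto\theta w$ is $\theta$-Lipschitz for the hyperbolic distance. Assertion 3 follows from assertion 1 by induction. ∎

We can now compare the two notions of approximate zero. Smale's notion [2] asks that the Newton iterates satisfy $|z_i-\xi|\le2^{1-2^i}|z_0-\xi|$. Its Secant analogue, as in [12, Definition 2.1], asks that

$$|x_i-\xi|\le2^{1-\lambda_i}\max(|x_0-\xi|,|x_1-\xi|). \tag{10}$$

**Corollary 3.3.** *Let $n=1$, and let $f$ be holomorphic on $B=B(\xi,R)\subset\mathbb C$ with a simple zero at $\xi$. Every point of $B$ is an approximate zero for Newton's method, with associated zero $\xi$, if and only if the Secant iterates of every pair in $B^2$ are defined and satisfy* (10).

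*Proof.* The first step of either condition gives $|N_f(z)-\xi|\le\frac12|z-\xi|$ on $B$, and so $\theta\le\frac12$. Conversely, $\theta\le\frac12$ implies the Newton condition by Schwarz's lemma, and implies (10) by Theorem 3.2. ∎

**Example 3.4.** Let $f$ be univalent on $\mathbb D$ with $f(0)=0$. Grunsky's inequality $|\log(zf'/f)|\le\log\frac{1+|z|}{1-|z|}$ (see [4]) gives $|N_f(z)|\le2|z|^2/(1-|z|)$. By Theorem 3.1,

$$|S_f(y,x)|\le\frac{2|x||y|}{1-\rho}\qquad\text{for }|x|,|y|<\rho\le\tfrac13 .$$

The Koebe function has $N_f(z)=2z^2/(1+z)$. It shows that the constant is sharp for each $\rho$, and that the radius $1/3$ of invariance cannot be increased.

## 4. Secant Iteration on Other Domains

We first solve a linearized problem. The lemma is related to the failure of the univalence criterion $\operatorname{Re}f'>0$ on nonconvex domains [8].

**Lemma 4.1.** *Let $p\in\mathbb D$, and let $W\subset\mathbb D$ be a set whose closure contains $1$ and another point $\omega$ of the unit circle. There are a polynomial $h$, a number $a$ and a point $x^*\in W^{n+1}$ such that*

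$$\Lambda(x)=a+h[x]\prod_{i=0}^n(x_i-p)$$

*satisfies $\Lambda(x^*)=0$ and $\operatorname{Re}\Lambda(z,\dots,z)>0$ for $|z|\le1$. In particular $\operatorname{Re}a>0$.*

*Proof.* Write $L(x)=h[x]\prod(x_i-p)$. For $\sigma>0$, choose $h$ holomorphic on $B(0,1+\sigma)$ with

$$h^{(n)}(z)=\frac{n!}{(1-p)^{n+1}(1+\sigma-z)} .$$

For $|z|\le1$ we have $|1-z|\le|1+\sigma-z|$. Hence, uniformly in $z$ and $\sigma$,

$$L(z,\dots,z)=\Big(\frac{z-p}{1-p}\Big)^{n+1}\frac1{1+\sigma-z}=\frac1{1+\sigma-z}+O(1).$$

So $\operatorname{Re}L(z,\dots,z)>-b$ for a constant $b$ independent of $\sigma$.

On the other hand, Taylor's formula gives, as $\sigma\to0$,

$$L(1,\dots,1,\omega)=n\,\frac{\omega-p}{1-p}\int_0^1\frac{(1-t)^{n-1}\,dt}{\sigma+t(1-\omega)}=n\Big(\frac1{1-\omega}-\frac1{1-p}\Big)\log\frac1\sigma+O(1).$$

Here $\operatorname{Re}\frac1{1-\omega}=\frac12<\operatorname{Re}\frac1{1-p}$. Thus $\operatorname{Re}L(1,\dots,1,\omega)<-b$ for small $\sigma$.

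Both strict inequalities persist when $h$ is replaced by a Taylor polynomial of high degree and $(1,\dots,1,\omega)$ by a nearby point $x^*\in W^{n+1}$. Take $a=-L(x^*)$. The last assertion is the case $z=p$. ∎

When $\dim E\ge2$ we always take $n=1$, $N=N_f$ and $S=S_f$.

**Theorem 4.2.** *(Only discs) Let $\Omega$ be a bounded domain in a complex Banach space $E$. Assume either that $E=\mathbb C$ and $\Omega$ is not a disc, or that $\dim E\ge2$. For every $c>0$ there is a polynomial map $f:E\to E$, with a nonsingular zero in $\Omega$, such that:*

*1. $N$ maps $\overline\Omega$ into $\Omega$ with Lipschitz constant at most $c$;*

*2. $S(x)\notin\Omega$ for some $x\in\Omega^{n+1}$.*

*Proof.* The smallest closed disc containing a bounded plane domain has at least two points of the closure of the domain on its boundary. We use this in both cases.

*Case $E=\mathbb C$.* After an affine change of variable, the smallest disc for $\Omega$ is $\overline{\mathbb D}$, and $1$ is one of the contact points. Since $\Omega\subsetneq\mathbb D$, some boundary point of $\Omega$ lies in $\mathbb D$. Take $z_0\in\Omega$ close to that point, let $p$ be a point of $\mathbb C\setminus\Omega$ nearest to $z_0$, and put $v=z_0-p$. Then $p\in\mathbb D$ and

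$$\Delta=\{p+\tau v:|\tau-1|<1\}\subset\Omega .$$

Apply Lemma 4.1 with $W=\Omega$. For $\epsilon$ near $0$ and $a'$ near $a$, put

$$\xi=p+\epsilon a'v,\qquad f(z)=(z-\xi)\big(1-(-1)^n\epsilon v\,h(z)\big).$$

By (4), $S(x)=p+\epsilon v\,\Phi(\epsilon,a',x)$, where $\Phi$ is holomorphic near $\{0\}\times\{a\}\times\overline{\mathbb D}^{\,n+1}$ and

$$\Phi(0,a',x)=a'-a+\Lambda(x).$$

The implicit function theorem gives $a'=a(\epsilon)\to a$ with $\Phi(\epsilon,a(\epsilon),x^*)=0$. For this choice, $S(x^*)=p\notin\Omega$.

For small $\epsilon>0$, the values of $\Phi$ on the diagonal stay in a fixed compact subset of the open right half-plane. After multiplication by $\epsilon$ they lie in $|\tau-1|<1$. Hence $N(\overline{\mathbb D})\subset\Delta$, and likewise $\xi\in\Delta$. Finally, $N'=O(\epsilon)$ on $\overline{\mathbb D}$.

*Case $\dim E\ge2$.* Choose a nonconstant continuous affine function $\ell:E\to\mathbb C$ such that the smallest disc for $W=\ell(\Omega)$ is $\overline{\mathbb D}$, with $1$ as a contact point. Take $z_0\in\Omega$ and a complex line through $z_0$ on which $\ell$ is constant, equal to $p\in\mathbb D$. Let $P$ be a point of this line outside $\Omega$ that is nearest to $z_0$, and put $v=z_0-P$. Again

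$$\Delta=\{P+\tau v:|\tau-1|<1\}\subset\Omega .$$

With $h$ and $a$ from Lemma 4.1, put

$$U(\zeta)=a-(\zeta-p)h(\zeta),\qquad f(z)=z-P-\epsilon\,U(\ell(z))\,v .$$

Every $[y,x]f$ is the identity plus an operator of square zero, so it is invertible. The linear interpolant of $U$ at $\zeta_0,\zeta_1$ takes the value $\Lambda(\zeta_0,\zeta_1)$ at $p$. Therefore

$$S_f(y,x)=P+\epsilon\,\Lambda(\ell(x),\ell(y))\,v .$$

For small $\epsilon>0$, the zero $P+\epsilon av$ and the set $N_f(\overline\Omega)$ lie in $\Delta$, and $N_f$ has Lipschitz constant $O(\epsilon)$ on $\overline\Omega$. At any pair of $\Omega^2$ that $\ell$ sends to $x^*$, the Secant map takes the value $P\notin\Omega$. ∎

On convex domains, the Secant method can even find the wrong zero.

**Corollary 4.3.** *Let $\Omega$ be as in Theorem 4.2 and convex. There is a polynomial map for which Newton's method converges within $\Omega$ to the same zero from every point of $\Omega$, while one Secant step from some pair in $\Omega^2$ lands on a zero outside $\overline\Omega$.*

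*Proof.* For $n=1$, both maps constructed above have the form $f(z)=z-P-u(z)v$ with a scalar polynomial $u$, where $P=p$ in the plane. For any map of this form,

$$S_f(y,x)=P+\tau(x,y)v,\qquad \tau(x,y)=\frac{u(x)+([y,x]u)(P-x)}{1-([y,x]u)v}.$$

In our examples the denominator is $1+O(\epsilon)$ on $\overline\Omega^2$, and the diagonal values of $\tau$ lie in a compact subset of $|\tau-1|<1$.

The function $\tau$ is nonconstant and vanishes somewhere in $\Omega^2$. So it takes a value $-t<0$ there. The point $w=P-tv$ is outside $\overline\Omega$, since otherwise convexity would give $P\in\Omega$. By the Hahn–Banach theorem and boundedness, there is a continuous affine function $\varphi$ with $\varphi(w)=1$ and $\sup_\Omega|\varphi|<1$.

Put $f_j=f-\varphi^jf(w)$. It vanishes at $w$, and it has the same form as $f$ because $f(w)\in\mathbb Cv$. Its function $\tau_j$ tends to $\tau$ uniformly on $\overline\Omega^2$. For large $j$ we therefore have $N_{f_j}(\overline\Omega)\subset\Delta$. By Hurwitz's theorem, $f_j$ has a zero in $\Delta$, and $\tau_j=-t$ somewhere in $\Omega^2$. This zero is a superattracting fixed point of $N_{f_j}:\Delta\to\Delta$, so Newton's method converges to it by Schwarz's lemma. ∎

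In these examples the zero is close to the boundary. The next two theorems show that prescribing its position does not help.

**Theorem 4.4.** *(Prescribed zero) Let $\Omega\subsetneq\mathbb C$ be a simply connected domain that is neither a disc nor a half-plane, and let $\xi\in\Omega$. There is a meromorphic $f$ on $\Omega$, holomorphic if $n=1$, whose only zero is a simple zero at $\xi$, such that $N(\Omega)\subset\Omega$ but $S$ is undefined or leaves $\Omega$ at some point of $\Omega^{n+1}$.*

*Proof.* After an affine change of variable, $\xi=0$ and the Riemann map $\psi:\Omega\to\mathbb D$ is $\psi(z)=z+bz^2+\cdots$. The map $K=\psi^{-1}(\psi^{n+1})$ sends $\Omega$ into itself and fixes only $0$. Hence

$$e(z)=\frac n{K(z)-z}+\frac nz$$

is holomorphic on $\Omega$ and is $O(z^{n-1})$ at $0$. So $u=z^{-n}\exp\int_0^ze$ differs from $z^{-n}$ by a holomorphic function.

Integrating $n-1$ times, we obtain $g$ with $g-1/z$ holomorphic and $g^{(n-1)}=(-1)^{n-1}(n-1)!\,u$. For $f=1/g$ we have $N=z+nu/u'=K$. If $n=1$, then $g=u$ has no zeros, so $f$ is holomorphic.

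Suppose that $S$ is defined on $\Omega^{n+1}$ with values in $\Omega$. By Schwarz's lemma in each variable, $\psi(S(x))/\prod\psi(x_i)$ is holomorphic and bounded by $1$. It equals $1$ on the diagonal, so

$$\psi(S(x))=\prod_{i=0}^n\psi(x_i).$$

Fix nonzero $x_2,\dots,x_n$. Put $\eta=\prod_{i\ge2}\psi(x_i)\ne0$, $x_0=t$, $x_1=y\neq0$ and $Y=\eta\psi(y)$. Then

$$S=Yt+bY(1-Y)t^2+O(t^3).$$

The function $G$ in (3) has a simple pole at $0$, so it is a constant multiple of $(1-\chi(z))/z$ with $\chi(0)=0$. Identity (3) becomes

$$(1-Y)(1-bYt)(1-\chi'(0)t)=(1-Yt/y)(1-\chi(y))+O(t^2).$$

The constant terms give $\chi=\eta\psi$. The terms in $t$ then give $bY+\eta=Y/y$, that is, $\psi(y)=y/(1-by)$. So $\Omega$ is a disc or a half-plane, a contradiction. ∎

**Theorem 4.5.** *(Balls centred at the zero) Let $B$ be the unit ball of a complex Banach space $E$ with $\dim E\ge2$. There is a polynomial map $f$ with $f(0)=0$ and $Df(0)=I$ such that $S_f$ is defined on $B^2$ and*

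$$\sup_B\|N_f\|<1,\qquad \sup_B\|N_f\|<\sup_{B^2}\|S_f\| .$$

*If $\dim E\ge3$, we can also have $\sup_{B^2}\|S_f\|>1$.*

*Proof.* Let $\pi:E\to\mathbb C^2$ be a bounded linear surjection, and let $X=\overline{\pi(B)}$. As in the construction of the Löwner ellipsoid, choose a positive Hermitian form $|z|^2$ of largest determinant among those bounded by $1$ on $X$.

The set $X$ contains two linearly independent unit vectors $x,y$. Otherwise, in suitable orthonormal coordinates, all its unit vectors would lie on the first axis. For small $t>0$, the form $(1-t)|z_1|^2+(1+2t)|z_2|^2$ would then be admissible, with a larger determinant.

Multiplying $y$ by a unimodular number, we may assume $r=\langle y,x\rangle\in[0,1)$. Then there are orthonormal coordinates with $x=(c,s)$, $y=(c,-s)$ and $c,s>0$.

For a scalar polynomial $u$ on $\mathbb C^2$, put $Lu(z,w)=([w,z]u)z-u(z)$. If $u$ is homogeneous of degree $k$, then $Lu(z,z)=(k-1)u(z)$. The polynomial $q=z_1^2-z_2^2$ satisfies $Lq(x,y)=1$ and $|q(z)|\le|z|^2$. Since $q(x)=r<1$, we have $|\langle z,x\rangle|\le\vartheta<1$ on the compact set

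$$Z=\{z:|z|\le1,\ |q(z)|=1\}.$$

Let $m$ be the linear form with $m(x)=0$ and $m(y)=1$. For $k\ge2$ put $u_k=\langle z,x\rangle^{k-1}m(z)$. Then

$$Lu_k(x,y)=(k-1)\int_0^1(1-t+tr)^{k-2}\,t\,dt\ge\frac1k,$$

whereas $Lu_k(z,z)=O(k\vartheta^{k-1})$ on $Z$. Fix $k$ so large that $|Lu_k(z,z)|<1/(2k)$ on a neighbourhood of $Z$. On the rest of the closed unit ball, $|q|$ is bounded away from $1$. So, for small $\eta>0$, the polynomial $u=q+\eta u_k$ satisfies

$$\max_{|z|\le1}|Lu(z,z)|\le1+\frac\eta{2k}<1+\frac\eta k\le Lu(x,y). \tag{11}$$

Take a unit vector $v\in E$ and put $f(z)=z+\epsilon u(\pi z)v$. Then

$$S_f(w,z)=\frac{\epsilon\,Lu(\pi z,\pi w)}{1+\epsilon([\pi w,\pi z]u)\pi v}\;v .$$

For small $\epsilon>0$, the first assertion follows from (11), since $x,y\in\overline{\pi(B)}$. If $\dim E\ge3$, take $v\in\ker\pi$, so that the denominator is $1$. Then choose $1/\epsilon$ strictly between $1+\eta/(2k)$ and $1+\eta/k$. ∎

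On balls centred at the zero, the loss is nevertheless bounded by a universal factor. The flow argument below is the usual one for the growth of starlike mappings (see [7]).

**Proposition 4.6.** *Let $f:B(\xi,R)\subset E\to F$ be holomorphic, with $f(\xi)=0$ and $Df$ invertible throughout. If $N_f$ maps $B(\xi,R)$ into itself, then the Secant method converges to $\xi$ from every pair in $B(\xi,R/11)$.*

*Proof.* Normalize $\xi=0$, $R=1$ and $Df(0)=I$. Schwarz's lemma gives $\|N_f(z)\|\le\|z\|^2$.

Solve $z'=N_f(z)-z$ with $\|z(0)\|=s<1$, and put $w=e^tz$. Then $\|w'\|\le e^{-t}\|w\|^2$, so by comparison

$$\|w(t)-z(0)\|\le\frac s{1-s(1-e^{-t})}-s\le\frac{s^2}{1-s}.$$

Thus $\|z(t)\|\le s$, the solution exists for all $t\geq0$, and $z(t)=O(e^{-t})$. Since $f(z(t))=e^{-t}f(z(0))$, we have $f(z(0))=\lim w(t)$. This proves

$$\|f(z)-z\|\le\frac{\|z\|^2}{1-\|z\|}.$$

Now let $0<s=\max(\|x\|,\|y\|)\le1/11$. Cauchy's estimate on circles of radius $s$ gives $\|[y,x]f-I\|\le4s/(1-2s)\le4/9$. Therefore

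$$\|S_f(y,x)\|\le\tfrac95\,\|([y,x]f)x-f(x)\|\le\tfrac95\big(\tfrac49+\tfrac1{10}\big)s=\tfrac{49}{50}s .$$

Convergence follows. ∎

## 5. Concluding Discussions

For the error constant of one complex equation on an invariant disc about a simple zero, the expectation in [12] holds exactly, however far apart the nodes are. Any proof that such a disc is Newton-invariant, by alpha theory or otherwise, also certifies the Secant method. In the language of [1, 6], it places the whole bidisc in the Secant basin of the zero.

The simplicity of the zero is needed. For $f=z^2$ we have $N_f(z)=z/2$, while $S_f(y,x)=xy/(x+y)$ is unbounded near the origin. Section 4 shows that the restrictions on shape and dimension are needed as well.

We have not determined the best constant in Proposition 4.6. We have also not compared the optimal Euclidean Lipschitz constants of the two maps, since the contraction estimate in Theorem 3.2 is for the hyperbolic distance.

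## References

[1] E. Bedford, P. Frigge, The secant method for root finding, viewed as a dynamical system, *Dolomites Res. Notes Approx.* **11**, 122–129, (2018).

[2] L. Blum, F. Cucker, M. Shub, S. Smale, *Complexity and Real Computation*, Springer, New York, (1998).

[3] X. Buff, C. Henriksen, On König's root-finding algorithms, *Nonlinearity* **16**, 989–1015, (2003).

[4] P. L. Duren, *Univalent Functions*, Springer, New York, (1983).

[5] N. Freeman, Böttcher-type potential for the secant map, arXiv:2508.05847, (2025).

[6] A. Garijo, X. Jarque, Global dynamics of the real secant method, *Nonlinearity* **32**, 4557–4578, (2019).

[7] I. Graham, G. Kohr, *Geometric Function Theory in One and Higher Dimensions*, Marcel Dekker, New York, (2003).

[8] F. Herzog, G. Piranian, On the univalence of functions whose derivative has a positive real part, *Proc. Amer. Math. Soc.* **2**, 625–633, (1951).

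[9] I. S. Jack, Functions starlike and convex of order α, *J. London Math. Soc.* (2) **3**, 469–474, (1971).

[10] W. Kahan, *No period two implies convergence, or why use tangents when secants will do?*, Memorandum UCB/ERL M79/61, University of California, Berkeley, (1979).

[11] W. Kahan, *Lecture Notes on Real Root-Finding*, University of California, Berkeley, (2016).

[12] S. Kim, New convergence conditions of Secant methods via alpha theory, *J. KSIAM* **5**, No. 2, 101–115, (2001).

[13] F. M. Larkin, Root finding by divided differences, *Numer. Math.* **37**, 93–104, (1981).

[14] G. Opitz, Gleichungsauflösung mittels einer speziellen Interpolation, *Z. Angew. Math. Mech.* **38**, 276–277, (1958).

[15] St. Ruscheweyh, T. Sheil-Small, Hadamard products of schlicht functions and the Pólya–Schoenberg conjecture, *Comment. Math. Helv.* **48**, 119–135, (1973).

[16] J.-C. Yakoubsohn, Finding zeros of analytic functions: α-theory for secant type methods, *J. Complexity* **15**, 239–281, (1999).

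[17] J.-C. Yakoubsohn, Contraction, robustness, and numerical path-following using secant maps, *J. Complexity* **16**, 286–310, (2000).
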